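\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[letterpaper, margin=1.3in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ch}{\mathrm{Ch}}
\newcommand{\Ast}{\mathrm{Ast}}
\newcommand{\osc}{\mathrm{osc}}
\newcommand{\sd}{\mathbin{\triangle}}

\title{Analyzing the Stability of Pruned Nearest Neighbors\\ to Deleted Examples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A standard way to make the $1$-nearest neighbor classifier robust is to train it on the largest subset of the data in which oppositely labeled points are far apart. Wang, Jha and Chaudhuri set this subset aside as unstable, but did not quantify the instability. We ask how many randomly chosen points must be deleted from a sample of size $n$ to overturn it. In the worst case over bounded densities with bounded support in dimension $d\ge4$, the threshold is $n^{1/2+2/(d+1)}$; over all densities in dimension $d\ge2$ it is $\sqrt n$. Above the threshold, deletion can turn a classifier with accuracy $99\%$ into one with accuracy $51\%$, even with noiseless labels. Yet \emph{replacing} $o(n)$ random points by fresh ones changes only $o(n)$ points of the subset. We then propose a randomized pruning rule which keeps a $1-2\epsilon$ fraction of the optimal number of points, and whose output changes by $O(1/\epsilon)$ points in expectation per insertion or deletion, on every data set in every metric space. This trade-off is optimal up to a constant factor.
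\end{abstract}

\section{Introduction}

Nearest neighbor classifiers are vulnerable to adversarial examples wherever oppositely labeled training points lie close together. An obvious defense is to prune the training set: discard as few points as possible so that no two points within distance $r$ disagree. What remains is a \emph{largest $r$-separated subset}.

Wang, Jha and Chaudhuri~\cite{WJC} considered this subset while designing their robust $1$-nearest neighbor algorithm. They rejected it with the remark that it is unstable even for large samples, and added a step that protects confidently labeled points. Later work returned to the unprotected subset and showed that it is asymptotically optimal for astuteness, or robust accuracy~\cite{YRWC,BC}. That work does not address the remark, since two classifiers can be equally astute on disjoint parts of the population. To our knowledge, nobody has asked how unstable the subset is, or whether protecting points helps.

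We answer these questions for the mildest kind of change, the loss of $k$ random training points out of $n$. For bounded densities with bounded support in dimension $d\ge4$, there are two regimes, separated by
\[ k = n^{\frac12+\frac2{d+1}}. \]
Below this threshold the subset barely moves, however ties are broken. Above it, there is a fixed distribution on which, for infinitely many $n$, deletion replaces almost the entire subset with high probability. The classifier switches from one that is accurate nearly everywhere to one that is robust nearly everywhere and wrong about half of the time. The protection step of~\cite{WJC} does not prevent the switch. For general densities, the threshold drops to $\sqrt n$.

The switch is caused by the change in sample size. If we delete $k=o(n)$ points and then draw $k$ new ones, we recover essentially the original subset. The reason is that pruning profits from small random imbalances in the data. The expected profit is a nonlinear function of $n$, and it can decide between two solutions that are tied in the population.

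Finally, we show that the instability is cheap to remove. Giving the two labels slightly different random weights makes the expected effect of any single training point a constant, independent of the sample size and the dimension.

\subsection{Related Work}

\subsubsection{Related Work on Pruned Nearest Neighbors}

Computing a largest separated subset is a bipartite vertex cover problem. It was used to regularize nearest neighbors in~\cite{GKK,KW}, and as a defense, called adversarial pruning, in~\cite{YRWC}. \cite{BC} proves that the astuteness of the pruned classifier approaches the optimum, up to an arbitrarily small loss in radius. \cite{Jog} studies unions of balls in order to estimate the optimal robust risk. These results concern the value attained, whereas we study the solution that attains it. The stability of nearest neighbors without pruning is studied in~\cite{DW,SQC}.

\subsubsection{Related Work on Stability}

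Pruning is a form of empirical risk minimization, and the closest result to ours is due to Caponnetto and Rakhlin~\cite{CR}. They show that over a Donsker class, all $o(n^{-1/2})$-approximate minimizers are close, so that changing $o(\sqrt n)$ points has little effect. \cite{KPR} treats non-Donsker classes that are convex, under squared loss. Our class is not convex, and need not be Donsker. We prove a variant of the theorem of~\cite{CR} for it (Lemma~\ref{lem:near}), but only as a tool. Our contribution is the threshold, which for bounded densities lies polynomially above $\sqrt n$, together with the construction that attains it.

A second line of work studies graph algorithms whose output is insensitive to changes in the edges. \cite{VY} gives a $2$-approximation for vertex cover with constant average sensitivity. For near-optimal minimum cuts, the bounds of~\cite{VY,LVYZ} depend on the size of the graph. Theorem~\ref{thm:tilt} gives a $(1+O(\epsilon))$-approximation for bipartite vertex cover with worst-case sensitivity $O(1/\epsilon)$ to vertex changes. We are not aware of an earlier size-independent bound for this problem.

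\subsubsection{Other Related Work}

We use several classical ideas. These are the entropy of convex sets~\cite{Bronshtein}, chaining with brackets~\cite{VW}, the monotonicity of parametric minimum cuts~\cite{Topkis,GGT}, and the square-root bound on the total influence of monotone functions~\cite{OD}. Perturbing the sampling distribution undetectably is a device from~\cite{Chatterjee}. The proof of Theorem~\ref{thm:tilt}(b) is in the spirit of the $L^1$ contraction principle of~\cite{CT}.

\section{The Setting and Definitions}

\subsection{The Basic Setup}

Examples $Z_i=(X_i,Y_i)$, $i\ge1$, are drawn independently from a distribution $D$ on $\R^d\times\{0,1\}$, where $d\ge2$. The marginal of $X_i$ is $\mu$, and $S_n=\{Z_1,\dots,Z_n\}$. Examples with different indices always count as different elements. We call $\mu$ \emph{regular} if it has bounded support and a bounded density. Distances are Euclidean unless stated otherwise, and $B(x,r)$ is a closed ball. Both $D$ and $r>0$ stay fixed as $n\to\infty$.

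Two examples \emph{conflict} if they have different labels and are at distance at most $r$. A set without conflicts is \emph{separated}, and $V(S)$ is the largest size of a separated subset of $S$. Note that $V(S)\ge|S|/2$. We write $f_I$ for the $1$-nearest neighbor classifier trained on $I$, with ties resolved in favor of label $1$.

\subsection{Robustness and Astuteness}

We use the following notions from~\cite{WJC}. The \emph{robustness radius} $\rho(f,x)$ is the distance from $x$ to the set $\{x':f(x')\ne f(x)\}$. The \emph{robustness} and \emph{astuteness} of $f$ at radius $t$ are
\[ R(f,t,\mu)=\Pr(\rho(f,X)\ge t),\qquad \Ast_D(f,t)=\Pr(\rho(f,X)\ge t,\ f(X)=Y). \]
The \emph{distributional robustness} of an algorithm is the limit of its expected robustness as $n\to\infty$. Pruning at distance $r$ aims for radius $r/2$, so our benchmark is $\Ast^*=\sup_f\Ast_D(f,r/2)$.

\subsection{Stability}

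A largest separated subset need not be unique, and our definitions allow the worst choice.

\begin{definition}[Change]
For training sets $S$ and $S'$, let $\Ch(S,S')$ be the maximum of $|I\sd I'|$ over all largest separated subsets $I$ of $S$ and $I'$ of $S'$.
\end{definition}

\begin{definition}[Stability]
Let $k=k_n$. Pruning is \emph{stable under $k_n$ deletions} if $\E\,\Ch(S_n,S_{n-k})=o(n)$. It is \emph{stable under $k_n$ replacements} if $\E\,\Ch(S_n,S'_n)=o(n)$, where $S_n'=S_{n-k}\cup\{Z_{n+1},\dots,Z_{n+k}\}$.
\end{definition}

By exchangeability, deleting the last $k$ points is the same as deleting $k$ points at random.

\section{Stability of the Largest Separated Subset}
\label{sec:analysis}

How many points can pruning afford to lose? For regular distributions, the relevant quantity is
\[
\kappa_d(n)=\begin{cases} n & d=2,\\ n/\log n & d=3,\\ n^{1/2+2/(d+1)} & d\ge4.\end{cases}
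\]
All proofs are in the Appendix.

\subsection{The Stable Regime}

\begin{theorem}\label{thm:stable}
Suppose $\mu$ has a density. Then pruning is stable
\begin{enumerate}
\item[(a)] under $k_n$ deletions, if $k_n=O(\sqrt n)$;
\item[(b)] under $k_n$ deletions, if $\mu$ is regular and $k_n=o(\kappa_d(n))$;
\item[(c)] under $k_n$ replacements, if $k_n=o(n)$.
\end{enumerate}
\end{theorem}

\paragraph{Remarks.} Nothing is assumed about the labels, and the optimally astute classifier need not be unique. Stability of the subset carries over to the region that it defends. By Lemma~\ref{lem:astute}, for any $\tau\in(0,r/2)$, the classifiers before and after the change are both correct and robust at radius $r/2-\tau$ on a common set of expected mass at least $\Ast^*-o(1)$.

\subsection{The Unstable Regime}

Our main result shows that part (a) cannot be improved, and that neither can the rate in part (b) when $d\ge4$.

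\begin{theorem}\label{thm:unstable}
Let $0<\gamma\le0.1$, and let $k_n=o(n)$ satisfy $\limsup k_n/\sqrt n=\infty$. There is a distribution $D$ with a density, bounded support and noiseless labels, and there is an infinite sequence of sample sizes $n$, along which the following holds with probability tending to $1$. For all largest separated subsets $I$ of $S_n$ and $I'$ of $S_{n-k_n}$:
\begin{enumerate}
\item[(a)] $|I\cap I'|\le2\gamma n$;
\item[(b)] $f_I$ has accuracy at least $1-\gamma$, and $R(f_I,r/2,\mu)\le(1+\gamma)/2$;
\item[(c)] $f_{I'}$ has accuracy at most $(1+\gamma)/2$, and $R(f_{I'},r/2,\mu)\ge1-\gamma$.
\end{enumerate}
If $d\ge4$ and $\limsup k_n/\kappa_d(n)=\infty$, then $\mu$ can be taken to be uniform on a bounded open set.
\end{theorem}

\paragraph{Remarks.} First, the expected robustness oscillates forever. The distributional robustness of pruned nearest neighbors therefore need not exist, even for a regular distribution.

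Second, the theorem also applies to the Robust\_1NN algorithm as described in the text of~\cite{WJC}, with the same radius $r$ for protection and for separation. (Its pseudocode separates at $2r$.) Appendix~\ref{app:unstable} shows that, on our distribution, the protected points are ones that every largest separated subset already keeps.

Third, the exponent has a geometric explanation. Since spheres are curved, two facing hyperplanes at distance about $r$ can hold order $M=h^{-(d-1)}$ pairs of cells of width $h$ and thickness $h^2$, so that each cell conflicts only with its partner. Each cell receives about one point when $nh^{d+1}\approx1$, that is, when $M\approx n^{(d-1)/(d+1)}$. Deleting $k$ points shifts the expected profit from these pairs by about $Mk/n$. This exceeds the sampling noise $\sqrt n$ when $k\gg\kappa_d(n)$.

\subsection{A Finite Sample Bound}

If ties are broken consistently, stability below $\sqrt n$ needs no assumptions. Let $K_0(S)$ be the largest separated subset with the most examples of label $1$; Appendix~\ref{app:tilt} shows that it is unique.

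\begin{theorem}\label{thm:finite}
For every distribution on every separable metric space, and all $k\le n$,
\[ \E\,|K_0(S_n)\sd K_0(S_{n-k})|\le k(\sqrt n+2). \]
\end{theorem}

\paragraph{Remarks.} For $k=1$, the order $\sqrt n$ is attained when all instances coincide and the labels are fair coins. In that example pruning is a majority vote, and the effect of $k$ deletions grows only like $\sqrt{kn}$. Theorem~\ref{thm:unstable} shows that no such square-root law holds in general.

\section{A Stable 1-NN Algorithm}
\label{sec:algorithm}

The instability comes from near ties between very different subsets. Fixed label weights would only move the ties to other distributions, so we choose the weights at random. As the weight of label $1$ increases, each point changes its status at most once. Large near ties can therefore occur at only a few weights.

\begin{algorithm}[h]
\caption{Tilted\_1NN($S$, $r$, $\epsilon$)}
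\label{alg:tilt}
\begin{algorithmic}
\STATE Draw $\lambda$ uniformly from $[-\epsilon,\epsilon]$, and reuse it whenever the classifier is retrained.
\STATE Give weight $1+\lambda$ to examples with label $1$, and $1-\lambda$ to examples with label $0$.
\STATE Let $K_\lambda(S)$ be the separated subset of maximum weight, with ties broken in favor of label $1$.
\RETURN the $1$-nearest neighbor classifier on $K_\lambda(S)$
\end{algorithmic}
\end{algorithm}

The set $K_\lambda(S)$ is a maximum weight independent set in a bipartite graph, so it takes one minimum cut computation.

\subsection{Performance Guarantees}

An \emph{edit} is the insertion or deletion of one example.

\begin{theorem}\label{thm:tilt}
Let $0<\epsilon\le1/2$, and let $S$ be any set of $n$ examples in any metric space.
\begin{enumerate}
\item[(a)] For every $\lambda\in[-\epsilon,\epsilon]$, we have $|K_\lambda(S)|\ge(1-2\epsilon)V(S)$ and $n-|K_\lambda(S)|\le\frac{1+\epsilon}{1-\epsilon}(n-V(S))$.
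\item[(b)] For every fixed $S'$ within $k$ edits of $S$,
\[ \E_\lambda|K_\lambda(S)\sd K_\lambda(S')|\le k\,\frac{1+\epsilon}{2\epsilon}. \]
\item[(c)] With the maximum taken over all $S'$ within $k$ edits of $S$,
\[ \E_\lambda\max_{S'}|K_\lambda(S)\sd K_\lambda(S')|\le2\sqrt{kn/\epsilon}+k. \]
\end{enumerate}
Moreover, if $S=S_n$ and $\mu$ has a density on $\R^d$, then for each $\tau\in(0,r/2)$ the expected astuteness of Algorithm~\ref{alg:tilt} at radius $r/2-\tau$ is at least $(1-2\epsilon)\Ast^*-o(1)$, uniformly in $\epsilon$.
\end{theorem}

\paragraph{Remarks.} Part (c) covers a white box adversary who edits the data after seeing $\lambda$. Given any $k_n=o(n)$, take $\epsilon=\sqrt{k_n/n}$ for large $n$. Then $k_n$ adversarial edits change only $o(n)$ kept points in expectation, and no astuteness is lost in the limit.

The dependence on $\epsilon$ in part (b) is optimal.

\begin{theorem}\label{thm:lower}
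Let $0<\epsilon\le1/8$. Suppose that on every input $S$, a randomized algorithm returns a separated subset $A(S)$ with $\E|A(S)|\ge(1-2\epsilon)V(S)$. Then, however its runs are coupled, there are collinear training sets $S,S'$, one edit apart, with $\E|A(S)\sd A(S')|\ge1/(32\epsilon)$.
\end{theorem}

\section{Conclusion}

The concern raised in~\cite{WJC} is justified: a vanishing fraction of random deletions can overturn the largest separated subset. We have located the number of deletions at which this begins, and shown that a single random weight removes the problem.

Several questions remain. For regular distributions in dimension $3$, we only place the threshold between $n/\log n$ and $n$. Our unstable distribution has structure at infinitely many scales and switches at a sparse sequence of sample sizes, so the threshold may be higher for smooth distributions or for typical $n$. Finally, Theorems~\ref{thm:finite} and~\ref{thm:tilt} rely on having two labels, and we do not know their multiclass analogues.

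\begin{thebibliography}{99}
\small
\bibitem{BC} R.~Bhattacharjee and K.~Chaudhuri. When are non-parametric methods robust? \emph{ICML}, 2020.
\bibitem{Bronshtein} E.~M. Bronshtein. $\varepsilon$-entropy of convex sets and functions. \emph{Siberian Math. J.}, 17, 1976.
\bibitem{CR} A.~Caponnetto and A.~Rakhlin. Stability properties of empirical risk minimization over Donsker classes. \emph{JMLR}, 7:2565--2583, 2006.
\bibitem{Chatterjee} S.~Chatterjee. A general method for lower bounds on fluctuations of random variables. \emph{Ann. Probab.}, 47, 2019.
\bibitem{CT} M.~G. Crandall and L.~Tartar. Some relations between nonexpansive and order preserving mappings. \emph{Proc. AMS}, 78, 1980.
\bibitem{DW} L.~Devroye and T.~Wagner. Distribution-free inequalities for the deleted and holdout error estimates. \emph{IEEE Trans. Inf. Theory}, 25, 1979.
\bibitem{GGT} G.~Gallo, M.~Grigoriadis, and R.~Tarjan. A fast parametric maximum flow algorithm and applications. \emph{SIAM J. Comput.}, 18, 1989.
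\bibitem{GKK} L.-A. Gottlieb, A.~Kontorovich, and R.~Krauthgamer. Efficient classification for metric data. \emph{IEEE Trans. Inf. Theory}, 60, 2014.
\bibitem{Jog} V.~Jog. Reverse Euclidean and Gaussian isoperimetric inequalities for parallel sets with applications. arXiv:2006.09568, 2020.
\bibitem{KW} A.~Kontorovich and R.~Weiss. A Bayes consistent 1-NN classifier. \emph{AISTATS}, 2015.
\bibitem{KPR} G.~Kur, E.~Putterman, and A.~Rakhlin. On the variance, admissibility, and stability of empirical risk minimization. arXiv:2305.18508, 2023.
\bibitem{LVYZ} Q.~C. Liu, G.~Velegkas, Y.~Yoshida, and F.~Zhou. Pointwise Lipschitz continuous graph algorithms. arXiv:2405.08938, 2024.
\bibitem{OD} R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.
\bibitem{SQC} W.~Sun, X.~Qiao, and G.~Cheng. Stabilized nearest neighbor classifier and its statistical properties. arXiv:1405.6642, 2014.
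\bibitem{Topkis} D.~M. Topkis. Minimizing a submodular function on a lattice. \emph{Oper. Res.}, 26, 1978.
\bibitem{VW} A.~van der Vaart and J.~Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.
\bibitem{VY} N.~Varma and Y.~Yoshida. Average sensitivity of graph algorithms. arXiv:1904.03248, 2019.
\bibitem{WJC} Y.~Wang, S.~Jha, and K.~Chaudhuri. Analyzing the robustness of nearest neighbors to adversarial examples. \emph{ICML}, 2018. arXiv:1706.03922.
\bibitem{YRWC} Y.-Y. Yang, C.~Rashtchian, Y.~Wang, and K.~Chaudhuri. Robustness for non-parametric classification: a generic attack and defense. \emph{AISTATS}, 2020.
\end{thebibliography}

\appendix

\section{Proofs from Section~\ref{sec:analysis}}

In this section we rescale so that $r=1$. We use the Efron--Stein inequality in the following form: if changing any one of $m$ independent inputs changes a function by at most $c$, then its variance is at most $mc^2/4$.

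\subsection{Proofs for the Stable Regime}

We begin by writing pruning as an optimization over a fixed class of sets. For $A\subseteq\R^d$, let $A^\perp$ be the complement of $\bigcup_{a\in A}B(a,1)$. Let $\calF$ consist of the sets
\[ (A^{\perp\perp}\times\{0\})\cup(A^\perp\times\{1\}), \]
where $A$ is a finite, possibly empty, union of closed balls with rational centers and radii. This class is countable. Its members are separated, and they are Borel because $A^\perp$ is open and $A^{\perp\perp}$ is closed.

Every finite separated set lies in a member of $\calF$: let $A$ consist of small balls containing its points of label $0$, and note that $A\subseteq A^{\perp\perp}$. Hence $V(S)=\max_{F\in\calF}|S\cap F|$. Define
\[ \calM_s(S)=\{F\in\calF:|S\cap F|\ge V(S)-s\}. \]
The largest separated subsets are exactly the sets $S\cap F$ with $F\in\calM_0(S)$. Let $\hat F(S)$ be the first member of $\calM_0(S)$ in a fixed enumeration of $\calF$. It does not depend on the order of the examples.

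Let $\hat D_n$ be the empirical distribution of $S_n$, and put
\[ \alpha=\sup_{F\in\calF}D(F),\qquad \Delta_n=\sup_{F\in\calF}|\hat D_n(F)-D(F)|,\qquad \delta_n=\E\Delta_n. \]
These definitions give
\begin{equation}\label{eq:near}
\alpha-2\Delta_n-s/n\le D(F)\le\alpha\qquad\text{for all }F\in\calM_s(S_n).
\end{equation}
A \emph{$\tau$-bracket} for a measure is a pair of Borel sets $L\subseteq U$ such that $U\setminus L$ has measure at most $\tau$. It covers the sets lying between $L$ and $U$.

\begin{lemma}\label{lem:entropy}
If $\mu$ has a density, then for every $\tau>0$ finitely many $\tau$-brackets for $D$ cover $\calF$, and $\delta_n\to0$. If $\mu$ is regular, then $\delta_n=O(\sqrt n/\kappa_d(n))$.
\end{lemma}

\begin{proof}
Let $\beta=(d-1)/2$ and $\tau\le1$. Bronshtein's theorem~\cite{Bronshtein} states that the nonempty compact convex subsets of a fixed ball in $\R^d$ have a $\tau$-net of size $\exp(O(\tau^{-\beta}))$ in the Hausdorff metric. If the closure of a convex set $C$ is within $\tau$ of a net element $C'$, then
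\[ \{x:B(x,2\tau)\subseteq C'\}\subseteq C\subseteq C'+B(0,\tau). \]
These two bounds differ in volume by $O(\tau)$, since $C'$ has bounded surface area. So the convex subsets of a fixed ball are covered by $\exp(O(\tau^{-\beta}))$ Lebesgue $\tau$-brackets.

Next let $W$ be a nonempty union of unit balls $B(a,1)$ with $\|a\|\le1/2$. Then $B(0,1/2)\subseteq W\subseteq B(0,3/2)$. On the annulus between these balls, substitute $u=x/\|x\|^2$. We have
\[ \|x-a\|>1\iff 1-2\langle u,a\rangle-(1-\|a\|^2)\|u\|^2>0, \]
and the right side defines a convex set of $u$. Thus, on the annulus, the complement of $W$ is the preimage of a convex subset of $B(0,2)$. The substitution distorts volume there by a bounded factor, so the sets $W$ obey the same bracketing bound.

Inside a fixed ball, an arbitrary union of unit balls is a union of a bounded number of translates of such sets $W$: group the relevant centers into balls of radius $1/2$. The bound is preserved by bounded unions and by complements. It therefore holds for $\calF$ restricted to any fixed ball.

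If $\mu$ has a density, choose a ball carrying all but $\tau/2$ of its mass. Sets of small enough volume have mass at most $\tau/2$, so finitely many $\tau$-brackets for $D$ suffice. The law of large numbers for their endpoints gives $\delta_n\to0$.

If $\mu$ is regular, then $\exp(O(\tau^{-\beta}))$ $\tau$-brackets for $D$ suffice. Let $\tau_i=2^{-i}$, let $U_i(F)$ be the upper end of a $\tau_i$-bracket covering $F$, and let $U_0(F)$ be the whole space. Then
\[ (\hat D_n-D)(F)\le\tau_J+\sum_{i=1}^J\int\big(\one_{U_i(F)}-\one_{U_{i-1}(F)}\big)\,d(\hat D_n-D). \]
The $i$-th integrand ranges over $\exp(O(\tau_i^{-\beta}))$ functions, each bounded by $1$ and with variance at most $3\tau_i$. Bernstein's inequality and a union bound, together with the same argument for lower ends, give
\[ \delta_n=O\Big(\tau_J+\sum_{i=1}^J\big(\tau_i^{(1-\beta)/2}n^{-1/2}+\tau_i^{-\beta}n^{-1}\big)\Big). \]
Take $\tau_J$ of order $n^{-2/(d+1)}$. The bound becomes $O(n^{-1/2})$ for $d=2$, $O(n^{-1/2}\log n)$ for $d=3$, and $O(n^{-2/(d+1)})$ for $d\ge4$.
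\end{proof}

A \emph{test function} is a measurable $g:\R^d\times\{0,1\}\to[-1,1]$. We write $g[F]=\int_Fg\,dD$ and $\osc_g(\calM)=\sup_{F,F'\in\calM}(g[F]-g[F'])$.

\begin{lemma}\label{lem:near}
Suppose $\mu$ has a density. If $n\to\infty$ and $s=o(\sqrt n)$, then $\E\,\osc_g(\calM_s(S_n))\to0$ for every test function $g$.
\end{lemma}

\begin{proof}
By~\eqref{eq:near} the claim holds for constant $g$. After centering and halving $g$, we may therefore assume $\int g\,dD=0$. Then $D_\pm=(1\pm g)D$ are probability measures. Choose integers $j\to\infty$ with $s=o(j)$ and $j=o(\sqrt n)$. Let $T_\pm$ consist of $S_n$ and $j$ further independent draws from $D_\pm$.

Evaluating the members of $\calM_s(S_n)$ on $T_\pm$ gives
\[ \E[V(T_\pm)-V(S_n)\mid S_n]\ge-s+j\sup_{F\in\calM_s(S_n)}\big(D(F)\pm g[F]\big). \]
Adding the two inequalities and using~\eqref{eq:near},
\begin{equation}\label{eq:lo}
\E[V(T_+)+V(T_-)-2V(S_n)]\ge j\big(2\alpha+\E\,\osc_g(\calM_s(S_n))-o(1)\big).
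\end{equation}

In the other direction, $V(T_\pm)-V(S_n)$ is at most the number of new points in $\hat F(T_\pm)$. Since $D_\pm\le2D$, the class $\calF$ has finite bracket covers for $D_\pm$, and so obeys the uniform law of large numbers. Hence
\[ \E[V(T_\pm)-V(S_n)]\le j\big(\E D_\pm(\hat F(T_\pm))+o(1)\big). \]
After a random shuffle, the law of $T_\pm$ has density $\E_J\prod_{i\in J}(1\pm g(z_i))$ with respect to $D^{n+j}$, where $J$ is a uniform $j$-subset of the indices. Let $J'$ be an independent copy of $J$. The second moment of this density is at most
\[ \E\,2^{|J\cap J'|}=\E\sum_{A\subseteq J}\Pr(A\subseteq J')\le(1+j/n)^j\to1. \]
The two laws are thus $o(1)$ apart in total variation, and we may replace $\hat F(T_\pm)$ by $\hat F(S_{n+j})$ at a cost of $o(1)$. As $D_++D_-=2D$, the left side of~\eqref{eq:lo} is at most $j(2\alpha+o(1))$. The lemma follows.
\end{proof}

\begin{lemma}\label{lem:strong}
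Suppose $\mu$ has a density, and $T_n$ is a random training set within $o(n)$ edits of $S_n$. Suppose that for every test function $g$,
\begin{equation}\label{eq:weak}
\E\sup\big\{|g[F]-g[F']|:F\in\calM_0(S_n),\ F'\in\calM_0(T_n)\big\}\to0.
\end{equation}
Then $\E\,\Ch(S_n,T_n)=o(n)$.
\end{lemma}

\begin{proof}
Cover $\calF$ by finitely many $\tau$-brackets $(L_a,U_a)$. Define
\[ g_{ab}=\one_{L_a}-\one_{L_b},\qquad E_{ab}=(L_a\sd L_b)\cup(U_a\setminus L_a)\cup(U_b\setminus L_b). \]
If brackets $a$ and $b$ cover $F$ and $F'$, then $F\sd F'\subseteq E_{ab}$, and
\[ D(E_{ab})\le D(L_a\sd L_b)+2\tau\le g_{ab}[F]-g_{ab}[F']+4\tau. \]
Also, $|(S_n\cap F)\sd(T_n\cap F')|\le n\hat D_n(E_{ab})+o(n)$. There are finitely many pairs $(a,b)$, so~\eqref{eq:weak} and the law of large numbers give $\limsup\E\,\Ch(S_n,T_n)/n\le4\tau$. Now let $\tau\to0$.
\end{proof}

\begin{proof}(Of Theorem~\ref{thm:stable})
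It suffices to verify~\eqref{eq:weak}. Write $k=k_n$.

\emph{Deletions.} Let $m=n-k$ and $v_n=\E V(S_n)$. Clearly $v_n\le n(\alpha+\delta_n)$. Evaluating $\hat F(S_m)$ on $S_n$ and using~\eqref{eq:near} gives $v_n\ge v_m+k(\alpha-2\delta_m)$. By exchangeability, $\E|S_m\cap\hat F(S_n)|=(m/n)v_n$. Therefore
\[ \E\big[V(S_m)-|S_m\cap\hat F(S_n)|\big]=v_m-v_n+\frac kn\,v_n\le k(2\delta_m+\delta_n). \]
By Lemma~\ref{lem:entropy}, this is $o(\sqrt n)$ in both (a) and (b). The quantity in brackets is nonnegative, so by Markov's inequality there is $s=o(\sqrt n)$ such that $\hat F(S_n)\in\calM_s(S_m)$ with probability tending to $1$. On that event, comparing both $F$ and $F'$ with $\hat F(S_n)$ bounds the supremum in~\eqref{eq:weak} by
\[ \osc_g(\calM_0(S_n))+\osc_g(\calM_s(S_m)). \]
The supremum is always at most $1$, so Lemma~\ref{lem:near} gives~\eqref{eq:weak}.

\emph{Replacements.} For real $t$, let $V_t(S)=\sup_{F\in\calF}(|S\cap F|+t\,g[F])$. Given $S_{n-k}$, the variables $V_t(S_n)$ and $V_t(S'_n)$ are independent and identically distributed, with variance at most $k/4$. So $\xi_t=|V_t(S_n)-V_t(S_n')|$ has mean at most $\sqrt k$.

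Let $t>0$, $F\in\calM_0(S_n)$ and $F'\in\calM_0(S'_n)$. Then
\begin{align*}
t\,(g[F]-g[F'])&\le V_t(S_n)-V_0(S_n)+V_{-t}(S_n')-V_0(S_n')\\
&\le V_t(S_n)+V_{-t}(S_n)-2V_0(S_n)+\xi_{-t}+\xi_0\\
&\le t\,\osc_g(\calM_{2t}(S_n))+\xi_{-t}+\xi_0 .
\end{align*}
The last step holds because only sets in $\calM_{2t}(S_n)$ matter in the suprema defining $V_{\pm t}(S_n)$. Take $t=((k+1)n)^{1/4}$, so that $\sqrt k=o(t)$ and $t=o(\sqrt n)$. By Lemma~\ref{lem:near}, the last line has mean $o(t)$. Applying this to $g$ and $-g$ gives~\eqref{eq:weak}.
\end{proof}

\subsection{Proof for the Unstable Regime}
\label{app:unstable}

\begin{proof}(Of Theorem~\ref{thm:unstable})
We build two heavy conflicting clusters of equal mass, and let many light pairs of cells decide which one is kept.

\emph{Step 1: the geometry.} Write points as $(u,t)\in\R^{d-1}\times\R$, and let $e_1$ be a unit vector in $\R^{d-1}$. The distribution has seven clusters, each within $0.01$ of its center.
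\begin{center}
\begin{tabular}{lccccccc}
\toprule
cluster & $A^+$ & $B^+$ & $P_1$ & $P_*$ & $P_0$ & $B^-$ & $A^-$\\
\midrule
center $u$ & $0$ & $0$ & $0$ & $0.7e_1$ & $0$ & $0$ & $0$\\
center $t$ & $2.3$ & $1.3$ & $0.4$ & $0.4$ & $-0.4$ & $-1.3$ & $-2.3$\\
label & $1$ & $0$ & $1$ & $1$ & $0$ & $1$ & $0$\\
\bottomrule
\end{tabular}
\end{center}
Every point of $P_1$ conflicts with every point of $P_0\cup B^+$, and every point of $P_0$ conflicts with every point of $B^-$. The only other possible conflicts are between $A^+$ and $B^+$, and between $A^-$ and $B^-$. In particular $P_*$ has none, since its center is at distance more than $1.06$ from every center with label $0$.

The clusters $P_0$ and $P_1$ are open balls of radius $0.01$, each with uniformly spread mass $(1-\gamma)/2$. The clusters $A^\pm,B^\pm$ will have total mass at most $\gamma/2$. The remaining mass goes to $P_*$, an open ball with the same density as $P_0$.

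The clusters $A^\pm,B^\pm$ are unions of cells. A \emph{site} $(u,h)$ defines a \emph{positive pair} of cells
\[ A=\{\|u'-u\|<h/2\}\times(2.3-2h^2,\,2.3-h^2),\qquad B=\{\|u'-u\|<h/2\}\times(1.3,\,1.3+h^2). \]
Their reflections in $t=0$ form a \emph{negative pair}. We use sites whose balls $B(u,4h)$ are disjoint and lie in $B(0,0.005)\subset\R^{d-1}$.

Within a pair, squared distances between the two cells are less than $(1-h^2)^2+h^2<1$. Now take an $A$-cell and a $B$-cell of the same sign from different sites, and let $\bar h$ be the larger of the two widths. Their squared distance is at least $(1-3\bar h^2)^2+(3\bar h)^2>1$. So each $A$-cell conflicts completely with its partner, and with nothing else. The two cells of a pair will always have equal mass.

\emph{Step 2: the largest separated subsets.} Consider a sample $S$ with more than half of its points in $P_0\cup P_1$, and let $N(\cdot)$ count its points. Since $V(S)\ge|S|/2$, a largest separated subset meets $P_0$ or $P_1$. It therefore avoids either $P_1\cup B^-$ or $P_0\cup B^+$. The best sizes under these two restrictions are, respectively,
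\begin{gather*}
N(P_0)+N(P_*)+N(A^-)+\textstyle\sum_+\max(N(A),N(B)),\\
N(P_1)+N(P_*)+N(A^+)+\textstyle\sum_-\max(N(A),N(B)),
\end{gather*}
where $\sum_\pm$ runs over the pairs $(A,B)$ of the given sign. The first minus the second is
\[ G(S)=N(P_0)-N(P_1)+\textstyle\sum_+(N(B)-N(A))_+-\sum_-(N(B)-N(A))_+ . \]
If $G(S)>0$, every largest separated subset keeps all sample points in $P_0\cup P_*$ and none in $P_1\cup B^-$. If $G(S)<0$, it keeps all those in $P_1\cup P_*$ and none in $P_0\cup B^+$. Changing one example changes $G$ by at most $2$, so
\begin{equation}\label{eq:var}
\mathrm{Var}\,G(S_m)\le m.
\end{equation}

\emph{Step 3: one change of sign.} For a pair whose cells have mass $q$ each, let $\psi_m(q)=\E(N(B)-N(A))_+$ for the sample $S_m$. Then $\psi_m(q)\le\min(mq,\sqrt m)$. The difference $N(B)-N(A)$ is a lazy symmetric random walk in $m$, so
\[ \psi_{m+1}(q)-\psi_m(q)=q\Pr(N(A)=N(B))=\frac q{2\pi}\int_{-\pi}^{\pi}\big(1-2q(1-\cos\theta)\big)^m\,d\theta. \]
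Define
\[ \Pi(x)=\frac1{2\pi}\int_{-\pi}^\pi e^{-2x(1-\cos\theta)}d\theta,\qquad\Psi(x)=\int_0^x\Pi(y)\,dy,\qquad\chi(x)=\frac{x\Pi(x)}{\Psi(x)}. \]
Fix $x>0$. By dominated convergence, as $n\to\infty$ and uniformly in $m\in[n-k_n,n]$,
\begin{equation}\label{eq:limit}
\psi_m(x/n)\to\Psi(x),\qquad n\big(\psi_{m+1}(x/n)-\psi_m(x/n)\big)\to x\Pi(x).
\end{equation}
Since $\Pi$ is continuous and strictly decreasing, $\chi(1)<1$, while $\chi(x)\to1$ as $x\to0$. Put $x_-=1$, and fix $x_+\in(0,1)$ with $c_0=\chi(x_+)-\chi(x_-)>0$.

Let $n\to\infty$ along a sequence on which $k=k_n$ satisfies $k/\sqrt n\to\infty$. For a fixed $b>0$, set
\[ \Lambda=\frac{3b\,n^{3/2}}{c_0k},\qquad n^*=n-\lfloor k/2\rfloor,\qquad M_\pm=\Big\lfloor\frac{\Lambda}{\psi_{n^*}(x_\pm/n)}\Big\rfloor . \]
An \emph{$(n,b)$-level} consists of $M_+$ positive pairs with cell mass $x_+/n$, and $M_-$ negative pairs with cell mass $x_-/n$. Its total mass is $O(\Lambda/n)=o(1)$. Its contribution to $\E G(S_m)$ is
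\[ \phi(m)=M_+\psi_m(x_+/n)-M_-\psi_m(x_-/n). \]
Both terms lie in $(\Lambda-1,\Lambda]$ at $m=n^*$, so $|\phi(n^*)|\le1$. By~\eqref{eq:limit} and $\Lambda\to\infty$, we have $\phi(m+1)-\phi(m)=(c_0+o(1))\Lambda/n$ uniformly on $[n-k,n]$. For large $n$ it follows that
\begin{equation}\label{eq:cross}
\phi(n)\ge b\sqrt n,\qquad\phi(n-k)\le-b\sqrt n.
\end{equation}

\emph{Step 4: infinitely many changes of sign.} Fix disjoint balls $\Omega_1,\Omega_2,\dots$ in $B(0,0.005)\subset\R^{d-1}$, and put $n_0=1$. Suppose levels $1,\dots,\ell-1$ have been built and contain $p_\ell$ pairs in all. Let level $\ell$ be an $(n_\ell,\ell+p_\ell)$-level. Choose $n_\ell>n_{\ell-1}$ so large that~\eqref{eq:cross} holds, $M_\pm\ge1$, and the level has mass at most $2^{-\ell-1}\gamma/n_{\ell-1}$.

Place its $M=\max(M_+,M_-)$ sites on a grid, with their balls $B(u,4h)$ inside $\Omega_\ell$. This is possible with $h=c_\ell M^{-1/(d-1)}$, where $c_\ell>0$ depends only on $\Omega_\ell$. Spread the mass of each cell uniformly. This completes the definition of $D$.

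For fixed $\ell$, the cells have volume of order $h^{d+1}$, so their density is
\[ O\big(\Lambda^{(d+1)/(d-1)}/n\big)=O\Big(\big(n^{1/2+2/(d+1)}/k\big)^{(d+1)/(d-1)}\Big). \]
If $d\ge4$ and $\limsup k_n/\kappa_d(n)=\infty$, we run Step 3 along a sequence on which this tends to $0$. We then also require $n_\ell$ to be so large that this density is below that of $P_0$. Shrinking each cell to an open subset of the right volume preserves all masses and conflicts, and makes $\mu$ uniform on a bounded open set.

Now let $n=n_\ell$, $k=k_n$ and $m\le n$. In absolute value, earlier levels contribute at most $p_\ell\sqrt n$ to $\E G(S_m)$. Later levels contribute at most $1$, since their total mass is at most $1/n$. By~\eqref{eq:cross},
\[ \E G(S_n)\ge\ell\sqrt n-1,\qquad\E G(S_{n-k})\le-\ell\sqrt n+1. \]
By~\eqref{eq:var} and Chebyshev's inequality, $G(S_n)>0>G(S_{n-k})$ with probability $1-O(\ell^{-2})$.

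\emph{Step 5: the classifiers.} With probability tending to $1$, fewer than $2\gamma n$ points of $S_n$ lie outside $P_0\cup P_1$, and $S_{n-k}$ meets all seven clusters. For large $\ell$, Step 2 then applies to both samples. The sets $I$ and $I'$ share no point of $P_0\cup P_1$, which proves (a).

The classifier $f_I$ predicts $0$ on $P_0$. A point of $P_1$ is within $0.72$ of a kept point in $P_*$, and at least $0.78$ from every point with label $0$. So $f_I$ predicts $1$ on $P_1$. Now lower the last coordinate of this point by $0.4$. The result is within $0.42$ of a kept point in $P_0$, and at least $0.78$ from every kept point with label $1$. Hence $\rho(f_I,x)\le0.4$ on $P_1$, which proves (b).

In $I'$, all points with label $0$ lie in $A^-$. A point within $1/2$ of $P_0\cup P_1$ is within $1.32$ of a kept point in $P_1$, and at least $1.38$ from $A^-$. So $f_{I'}$ predicts $1$ there, which proves (c).
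\end{proof}

\paragraph{Robust\_1NN.} With fixed confidence parameters $\Delta<1/2$ and $\delta$, the algorithm of~\cite{WJC} takes a vote over the $O(\log n)$ nearest neighbors of each training point. It protects a point if the votes at all training points within distance $r$ confidently agree with that point's label. It then returns a largest separated subset containing the protected points.

Our clusters have positive mass and diameter at most $0.02$, and they are more than $0.6$ apart. With probability tending to $1$, every vote therefore stays within one cluster and unanimously returns its label. The protected points are then exactly those without conflicts. These belong to every largest separated subset, so the constraint has no effect.

\subsection{Proof of the Finite Sample Bound}

This proof uses Lemma~\ref{lem:mono} below, which is purely combinatorial.

\begin{proof}(Of Theorem~\ref{thm:finite})
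By the triangle inequality it suffices to treat $k=1$. We may assume $n\ge2$ and $p=\Pr(Y=1)\in(0,1)$.

Let $\varphi$ be a symmetric $\{0,1\}$-valued function of a training set. Suppose that inserting an example with label $1$ never decreases it, and inserting one with label $0$ never increases it. By these properties, symmetry, and the Cauchy--Schwarz inequality,
\begin{align*}
\E|\varphi(S_m)-\varphi(S_{m-1})|&\le\E[\varphi(S_m)\mid Y_m=1]-\E[\varphi(S_m)\mid Y_m=0]\\
&=\frac{\mathrm{Cov}(\varphi(S_m),\,Y_1+\dots+Y_m)}{mp(1-p)}\le\frac1{2\sqrt{mp(1-p)}}.
\end{align*}
Fix $i<n$ and condition on $Z_i$. Let $\varphi$ indicate that $Z_i$ is kept if $Y_i=1$, and that it is discarded if $Y_i=0$. By Lemma~\ref{lem:mono}, this is such a function of the other $m=n-1$ examples.

Let $p'=\min(p,1-p)$ be the probability of the rarer label. Let $N$ count the points of $S_{n-1}$ with that label whose status changes when $Z_n$ is inserted. Then
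\[ \E N\le\frac{(n-1)p'}{2\sqrt{(n-1)p'(1-p')}}\le\frac{\sqrt n}2. \]
By Lemma~\ref{lem:mono}, old points of one label can only enter the kept set, and those of the other label can only leave it. The number of old points kept changes by at most $1$, because $V(S_n)\ge V(S_{n-1})$ and the old points kept are separated. So at most $N+1$ old points of the other label change status. Counting $Z_n$, the total change is at most $2N+2$.
\end{proof}

\section{Proofs from Section~\ref{sec:algorithm}}
\label{app:tilt}

For a set $I$ of examples, let $I^y$ be its part with label $y$, and let $\sigma(I)=|I^1|-|I^0|$. Its weight is $w_\lambda(I)=|I|+\lambda\sigma(I)$. Write $I\preceq J$ if $I^1\subseteq J^1$ and $I^0\supseteq J^0$. The join and meet for this order are
\[ I\vee J=(I^1\cup J^1)\cup(I^0\cap J^0),\qquad I\wedge J=(I^1\cap J^1)\cup(I^0\cup J^0). \]
If $I$ and $J$ are separated, so are these two sets, since any oppositely labeled pair in either of them lies within $I$ or within $J$. Counting each example separately gives
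\begin{equation}\label{eq:lattice}
w_\lambda(I\vee J)+w_\lambda(I\wedge J)=w_\lambda(I)+w_\lambda(J),\qquad\sigma(I\vee J)-\sigma(I\wedge J)=|I\sd J|.
\end{equation}
By the first identity, the separated subsets of $S$ with maximum weight are closed under $\vee$. They therefore have a greatest element, which we define to be $K_\lambda(S)$. For $|\lambda|<1$ all weights are positive, so it is the unique maximizer with the most examples of label $1$.

\begin{lemma}\label{lem:mono}
Let $z\notin S$, $I=K_\lambda(S)$ and $J=K_\lambda(S\cup\{z\})$. If $z$ has label $1$, then $I\preceq J$. If $z$ has label $0$, then $J\preceq I$.
\end{lemma}

\begin{proof}
If $z$ has label $1$, then $I\wedge J\subseteq S$, so $w_\lambda(I\wedge J)\le w_\lambda(I)$. By~\eqref{eq:lattice}, $I\vee J$ has maximum weight in $S\cup\{z\}$, and hence $I\preceq I\vee J\preceq J$.

If $z$ has label $0$, then $I\vee J\subseteq S$. Since $w_\lambda(I\wedge J)\le w_\lambda(J)$, the set $I\vee J$ has maximum weight in $S$, and hence $J\preceq I\vee J\preceq I$.
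\end{proof}

The next lemma converts kept points into astuteness. Its triangle inequality argument is that of~\cite{WJC}; see also~\cite{BC}.

\begin{lemma}\label{lem:astute}
Suppose $\mu$ has a density, and let $\tau\in(0,r/2)$. Then $\E V(S_n)\ge n\,\Ast^*$. Moreover, there are random variables $\zeta_n\ge0$ with $\E\zeta_n\to0$ and the following property. For each separated $J\subseteq S_n$, there is a set of $D$-mass at least $|J|/n-\zeta_n$ on which $f_I$ is correct and has robustness radius at least $r/2-\tau$, for all finite separated $I\supseteq J$.
\end{lemma}

\begin{proof}
Oppositely labeled examples at which a classifier is correct with robustness radius at least $r/2$ are at distance at least $r$. Almost surely, no two sample points are at distance exactly $r$. So the sample points of this kind form a separated set, which gives the first claim.

Partition the example space into countably many Borel cells, each with a single label and diameter at most $\tau$. Let $\zeta_n=\sum_c|\hat D_n(c)-D(c)|$, summed over the cells; then $\E\zeta_n\to0$. The cells meeting $J$ have mass at least $|J|/n-\zeta_n$. Let $(x,y)$ lie in such a cell, and let $\|x'-x\|\le r/2-\tau$. Then $x'$ is within $r/2$ of a point of $J$ with label $y$. It is therefore farther than $r/2$ from all points of $I$ with the other label, and $f_I(x')=y$.
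\end{proof}

\begin{proof}(Of Theorem~\ref{thm:tilt})
(a) Let $I$ be a largest separated subset and $K=K_\lambda(S)$. All weights lie in $[1-\epsilon,1+\epsilon]$. The claims follow from $w_\lambda(K)\ge w_\lambda(I)$ and $w_\lambda(S\setminus K)\le w_\lambda(S\setminus I)$. Together with Lemma~\ref{lem:astute}, this also proves the statement on astuteness.

(b) For real $\lambda$, let $\Phi_S(\lambda)$ be the maximum of $w_\lambda$ over separated subsets of $S$. This function is convex and piecewise linear, and $\Phi_S'(\lambda)=\sigma(K_\lambda(S))$ at all but finitely many $\lambda$.

By the triangle inequality, it suffices to treat $S'=S\cup\{z\}$. Let $H=\Phi_{S'}-\Phi_S$, so that $0\le H\le1+\epsilon$ on $[-\epsilon,\epsilon]$. By Lemma~\ref{lem:mono} and~\eqref{eq:lattice}, for almost every $\lambda$,
\[ |K_\lambda(S)\sd K_\lambda(S')|=\pm H'(\lambda), \]
with a sign that depends only on the label of $z$. The expectation is therefore $|H(\epsilon)-H(-\epsilon)|/(2\epsilon)\le(1+\epsilon)/(2\epsilon)$.

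(c) We may assume $k,n\ge1$. Let $J=K_\lambda(S)$ and $I=K_\lambda(S')\cap S$. Each deletion lowers the maximum weight by at most $2$, and each inserted example has weight at most $2$. So $w_\lambda(I)\ge\Phi_S(\lambda)-2k$. For $h>0$, the identities~\eqref{eq:lattice} give
\[ \Phi_S(\lambda+h)+\Phi_S(\lambda-h)\ge w_{\lambda+h}(I\vee J)+w_{\lambda-h}(I\wedge J)\ge2\Phi_S(\lambda)-2k+h\,|I\sd J|. \]
This bounds $|I\sd J|$ for all $S'$ at once.

The second difference $\Phi_S(\lambda+h)+\Phi_S(\lambda-h)-2\Phi_S(\lambda)$ is nonnegative. Its integral over $\R$ is $h^2$ times the total increase in the slope of $\Phi_S$. That increase is at most $n$, as the slopes lie in $[-|S^0|,|S^1|]$. Hence
\[ \E_\lambda\max_{S'}|I\sd J|\le\frac{hn}{2\epsilon}+\frac{2k}h. \]
Take $h=2\sqrt{\epsilon k/n}$, and add $k$ for the inserted examples.
\end{proof}

\begin{proof}(Of Theorem~\ref{thm:lower})
Let $m=\lfloor1/(8\epsilon)\rfloor\ge1/(16\epsilon)$. Place $z_1,\dots,z_{2m}$ on a line at spacing $r$ with alternating labels, so that their conflicts form a path. Let $T=\{z_1,\dots,z_{2m-1}\}$ and $T'=\{z_2,\dots,z_{2m}\}$.

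Each of $T$ and $T'$ has a unique largest separated subset, of size $m$. These are the odd-indexed and the even-indexed points, respectively. On either input, the algorithm misses that subset with probability at most $2\epsilon m\le1/4$. With probability at least $1/2$ it returns both, so $\E|A(T)\sd A(T')|\ge m$. Both $T$ and $T'$ are one edit away from $T\cup T'$. One of these two edits therefore causes an expected change of at least $m/2\ge1/(32\epsilon)$.
\end{proof}

\end{document}
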